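# Covariance Concentration and Minimax Estimation in the Fully Dynamic Factor Augmented Regression Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study factor augmented sparse regression when the factors, the idiosyncratic components and the noise are all nonlinear stationary time series. Our main result concerns the sample covariance matrix. Suppose that the functional dependence measures of the individual series are bounded, in an Orlicz sense, by one summable sequence. We prove that the sample and population standard deviations of all linear combinations $v$ then differ by at most $|v|_1/\sqrt n$, up to logarithms. No decay rate and no cross-sectional condition is needed. Up to logarithms, this gives the spectral norm and restricted isometry bounds of independent sampling, and it is false without stationarity. We use the result to determine the minimax rate of the regression problem under short and long memory. The rate $\sqrt{s(\log d)^{1+2\nu}/n}$, obtained by Zou [2023] for independent covariates, is exactly the minimax rate of the fully dynamic model under summable dependence.

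# Chapter 1. Introduction

## 1.1 Background

The factor augmented regression model of Fan et al. [2024] is
$$x_t=Bf_t+u_t,\qquad Y_t=f_t^\top\gamma^*+u_t^\top\beta^*+e_t,\qquad t=1,\dots,n. \tag{1.1}$$
Only $x_t\in\mathbb R^d$ and $Y_t$ are observed, and $\beta^*$ has at most $s$ nonzero entries. Zou [2023] allowed the noise to be serially dependent, with a finite dependence-adjusted Orlicz norm of index $\nu$ [Wu and Wu, 2016]. Her error bound for principal components followed by the LASSO has leading term $\sqrt{s(\log d)^{1+2\nu}/n}$, under the condition $s(1/d+\log d/n)\to0$. The covariates remain independent over time, although the application is a quarterly macroeconomic panel. It is natural to ask whether the result survives when the panel is itself dynamic, and whether the exponent $1+2\nu$ is a real cost of dependence.

The obstacle is the sample covariance matrix of $u_t$. The LASSO needs control of its restricted eigenvalues. Principal components need control of its spectral norm, which is often assumed directly [Moon and Weidner, 2015]. For independent rows, both follow from coordinatewise moment conditions [Rudelson, 1999; Rudelson and Vershynin, 2008; Rudelson and Zhou, 2013].

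For time series under coordinatewise dependence conditions, the usual argument bounds the matrix entry by entry. This requires $s\ll\sqrt n$ [Han and Tsay, 2020; Adamek et al., 2023]. Sharper bounds are known under conditions on the whole vector, such as Gaussianity with a bounded spectral density matrix [Basu and Michailidis, 2015] or geometric mixing [Banna et al., 2016; Wong et al., 2020]. Fan et al. [2023] treat (1.1) under mixing conditions.

One can also approximate the data by an $m$-dependent sequence and apply the independent theory to subsamples. This works for geometric decay. For dependence coefficients of order $h^{-1/2-\alpha}$ at lag $h$, it needs $n\gg s^{1+1/(2\alpha)}$, which is again quadratic at the boundary of summability.

## 1.2 Contribution

Let $z_t\in\mathbb R^d$ be stationary with an arbitrary covariance matrix $\Sigma$. Under an Orlicz condition, Theorem 2.1 shows that, simultaneously for all $v$,
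$$\Big|\Big(\frac1n\sum_{t=1}^n(v^\top z_t)^2\Big)^{1/2}-(v^\top\Sigma v)^{1/2}\Big|\le O_{\mathbb P}\Big(\frac{\Theta_n\,\mathrm{polylog}(nd)}{\sqrt n}\Big)|v|_1 .$$
Here $\Theta_n$ is at most the sum over lags of the largest coordinatewise dependence measure. The theorem also covers long memory and finite moments. To our knowledge it is the first bound of this form under summability alone. Proposition 2.1 shows that the barrier at $\sqrt n$ is real for nonstationary data.

For model (1.1), Corollary 3.1 gives the following minimax rates for $|\hat\beta-\beta^*|_2$. The estimator studied by Zou attains all of them.

| Dependence coefficients | Minimax rate | Sparsity |
|---|---|---|
| summable, no decay rate | $\sqrt{s(\log d)^{1+2\nu}/n}$ | $s\le n^{1-\epsilon}$ |
| $h^{-1/2-\alpha}$, $0<\alpha<1/2$ | $\sqrt{s(\log d)^{1+2\nu}}\,n^{-\alpha}$ | $s\le n^{2\alpha-\epsilon}$ |
| $h^{-1/2-\alpha}$, $\alpha>1/2$, with $\nu\ge1/2$ | $\sqrt{s\log d/n}$ | $s\le n^{1-\epsilon}$ |

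Without a decay rate, the influential lags can lie anywhere, so the sample cannot be cut into independent blocks. We replace blocking by a symmetrization in the space of innovations.

Several ideas are borrowed. The symmetrization adapts the Gaussian interpolation of Maurey and Pisier [Pisier, 1986]; see also Ivanisvili et al. [2020]. The multiplicity factor in (2.3) is the one familiar from Finner [1992]. Lemma 2.4 follows the scheme of Rudelson and Vershynin [2008]. The main new step is Lemma 2.5, which controls the interaction of components with different memory.

## 1.3 Structure

Chapter 2 proves the covariance inequality. Chapter 3 applies it to model (1.1) and proves the lower bound. Chapter 4 concludes.

## 1.4 Notation

We write $|v|_p$ for vector norms, $|v|_\Sigma=(v^\top\Sigma v)^{1/2}$, and $\|w\|_q=(\mathbb E|w|^q)^{1/q}$. For a matrix, $|A|_2$ is the spectral norm and $|A|_{\max}$ is the largest absolute entry. The number of Euclidean balls of radius $\epsilon$ needed to cover $\mathcal S$ is $N(\mathcal S,\epsilon)$.

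Throughout, $n,d\ge3$ and $\ell=\log(nd)$. The positive constants $c,C$ may change from line to line. They are absolute in Chapter 2.

# Chapter 2. Sample Covariance under Functional Dependence

## 2.1 Dependence Measure

Let $\varepsilon_t$, $t\in\mathbb Z$, be i.i.d. random elements. Let
$$z_t=\Psi(\varepsilon_t,\varepsilon_{t-1},\dots)\in\mathbb R^d$$
be centered with covariance $\Sigma$, and put $Z=(z_1,\dots,z_n)^\top$. For a scalar series $w_t$ of this causal form, the functional dependence measure of Wu [2005] is $\delta_{h,q}(w)=\|w_h-w_h^*\|_q$. The star means that $\varepsilon_0$ is replaced by an independent copy.

**Assumption 2.1 (Dependence).** *For some $q\ge4$ and a square-summable sequence $\delta=(\delta_h)_{h\ge0}$, we have $\delta_{h,q}(z_{\cdot j})\le\delta_h$ for all $h$ and $j$.*

**Definition 2.1.** *The memory of $\delta$ at sample size $n$ is*
$$\Theta_n=\inf\{|\delta'|_1+\sqrt n\,|\delta''|_2:\ \delta=\delta'+\delta''\}.$$

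Clearly $|\delta|_2\le\Theta_n\le|\delta|_1$. If $\delta_h=O(h^{-1/2-\alpha})$ with $0<\alpha<1/2$, splitting at $h=n$ gives $\Theta_n=O(n^{1/2-\alpha})$.

We use two inequalities for martingale differences $D_k$ and $p\ge2$. The first is for scalars [Rio, 2009] and the second is for vectors [Pinelis, 1994]:
$$\Big\|\sum_kD_k\Big\|_p^2\le(p-1)\sum_k\|D_k\|_p^2,\qquad \mathbb E\Big|\sum_kD_k\Big|_p^2\le(p-1)\sum_k\mathbb E|D_k|_p^2. \tag{2.1}$$

Let $J=\lceil\log_2n\rceil$. Choose nested sets $H_0\subset\dots\subset H_J$, where $H_i$ consists of $2^i$ lags with the largest values of $\delta_h$. Put
$$\mathcal K_t^i=t-H_i,\qquad z_t^i=\mathbb E(z_t\mid\varepsilon_k,\ k\in\mathcal K_t^i),\qquad a_t^i=z_t^i-z_t^{i-1},$$
with $z_t^{-1}=0$. Let $A_i=(a_1^i,\dots,a_n^i)^\top$. Each index $k$ belongs to $\mathcal K_t^i$ for at most $2^i$ dates $t$. The set $\mathcal K=\bigcup_{t=1}^n\mathcal K_t^J$ has at most $2n^2$ elements.

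**Lemma 2.1.** *Let $\Lambda=\sqrt{2q}\,(nd)^{1/q}\Theta_n$. Under Assumption 2.1,*
$$\big\||A_i|_{\max}\big\|_4\le2^{-i/2}\Lambda,\qquad \Big\|\big|Z-\textstyle\sum_{i}A_i\big|_{\max}\Big\|_4\le n^{-1/2}\Lambda,\qquad \mathbb E(v^\top a_t^i)^2\le|v|_\Sigma^2 .$$

*Proof of Lemma 2.1.* Reveal the innovations outside $\mathcal K_t^i$ one at a time. By Jensen's inequality, the martingale increment of $z_{tj}$ at $\varepsilon_{t-h}$ has $L^q$ norm at most $\delta_h$. Hence (2.1) gives
$$\|z_{tj}-z_{tj}^i\|_q\le\sqrt q\Big(\sum_{h\notin H_i}\delta_h^2\Big)^{1/2},\qquad \|z_{tj}\|_q\le\sqrt q\,|\delta|_2 .$$
Deleting the $m$ largest absolute entries of a sequence $\delta'$ leaves $\ell_2$ norm at most $|\delta'|_1/\sqrt m$. By the choice of $H_i$, the first bound is therefore at most $\sqrt q\,\Theta_n/\sqrt{\min(2^i,n)}$.

The vector $a_t^i$ is a conditional expectation of $z_t-z_t^{i-1}$. Bounding a maximum of $nd$ entries by their $\ell_q$ norm now gives the first two claims. The third holds because $v^\top a_t^i$ is an orthogonal projection of $v^\top z_t$ in $L^2$. □

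## 2.2 Symmetrization and Covering

For $k\in\mathcal K$, let $\varepsilon_k^+,\varepsilon_k^-$ be copies of $\varepsilon_k$ and let $\bar g_k,g_k,\xi_k$ be standard normal, all independent. For $\tau>0$ we realize the innovations as
$$\varepsilon_k=\varepsilon_k^{\,\mathrm{sgn}(e^{-\tau}\bar g_k+\sqrt{1-e^{-2\tau}}\,g_k)} . \tag{2.2}$$
Their joint law does not depend on $\tau$. Let $\mathcal G=\sigma(\varepsilon^+,\varepsilon^-,\bar g)$, and let $\mathbb E_{\mathcal G}$ denote conditional expectation. Given $\mathcal G$, each $\varepsilon_k$ is a function of $g_k$ alone.

**Lemma 2.2.** *Let $Q$ be a square-integrable function of $(\varepsilon_k)_{k\in\mathcal K}$ with values in a finite-dimensional space, and let $S$ be a seminorm on that space. Then*
$$\|S(Q-\mathbb EQ)\|_2\le C\ell\,\sup_{\tau>0}\Big\|S\Big(\sum_k\xi_k\,\mathbb E_{\mathcal G}[g_kQ]\Big)\Big\|_2+\frac Cn\|S(Q)\|_2 .$$

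*Proof of Lemma 2.2.* For $x\in\mathbb R^{\mathcal K}$, let $\Phi(x)$ be $Q$ evaluated at $(\varepsilon_k^{\mathrm{sgn}\,x_k})_k$. Given $\varepsilon^\pm$, this is a bounded function. Let $x,x'$ be independent standard normal vectors, and put
$$x_\tau=e^{-\tau}x+\sqrt{1-e^{-2\tau}}\,x',\qquad P_\tau\Phi(x)=\mathbb E_{x'}\Phi(x_\tau).$$
Thus $P_\tau$ is the Ornstein–Uhlenbeck semigroup. Since $\Phi(x)$ and $\Phi(-x)$ are independent copies of $Q$,
$$\|S(Q-\mathbb EQ)\|_2\le\|S(\Phi(x)-\Phi(-x))\|_2\le2\|S(\Phi(x)-P_\infty\Phi)\|_2 .$$

Take $\tau_0=n^{-8}$. The sign vectors of $x$ and $x_{2\tau_0}$ differ with probability at most $C|\mathcal K|\sqrt{\tau_0}\le Cn^{-2}$. Given $(x,x')$, both $\Phi(x)$ and $\Phi(x_{2\tau_0})$ have the law of $Q$. Hence
$$\|S(\Phi(x)-P_{2\tau_0}\Phi(x))\|_2\le Cn^{-1}\|S(Q)\|_2 .$$

Let $c_\tau=e^{-\tau}/\sqrt{1-e^{-2\tau}}$. Then $dx_\tau/d\tau=c_\tau\xi$, where $\xi=e^{-\tau}x'-\sqrt{1-e^{-2\tau}}\,x$ is standard normal and independent of $x_\tau$. The semigroup property gives
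$$\frac d{d\tau}P_{2\tau}\Phi(x)=2c_\tau\,\mathbb E_{x'}\sum_k\xi_k\,(\partial_kP_\tau\Phi)(x_\tau).$$
Differentiating the Gaussian kernel gives $(\partial_kP_\tau\Phi)(\bar g)=c_\tau\mathbb E_{\mathcal G}[g_kQ]$ under (2.2). Now identify $x_\tau$ with $\bar g$, apply Jensen's inequality, and integrate over $\tau\ge\tau_0$. The result follows because
$$\int_{\tau_0}^\infty2c_\tau^2\,d\tau=-\log(1-e^{-2\tau_0})\le C\ell .\qquad\square$$

Lemma 2.2 leads to a Gaussian process with simple increments. Suppose that $\phi_t$ is a function of the innovations in $\mathcal K_t^i$. Then $\mathbb E_{\mathcal G}[g_k\sum_t\phi_t]$ equals
$$(\Pi\phi)_k:=\sum_{t:\,k\in\mathcal K_t^i}\mathbb E_{\mathcal G}[g_k\phi_t].$$
This sum has at most $2^i$ terms, and the $g_k$ are orthonormal. The Cauchy–Schwarz and Bessel inequalities give
$$|\Pi\phi|_2^2\le2^i\sum_t\sum_k(\mathbb E_{\mathcal G}[g_k\phi_t])^2\le2^i\sum_t\mathbb E_{\mathcal G}\phi_t^2 . \tag{2.3}$$
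If $i'\le i$ and the sum defining $(\Pi\phi)_k$ is restricted to dates with $k\in\mathcal K_t^{i'}$, the same bound holds with $2^{i'}$ in place of $2^i$.

For $r>0$, define
$$T_r=\{v:\ |v|_1\le1,\ |v|_\Sigma\le r\},\qquad |y|_*=\sup_{w\in T_r}w^\top y .$$

**Lemma 2.3.**

*(i) Let $A$ be a random $n\times d$ matrix, $\rho\ge0$ a random variable, and $\kappa^2=\mathbb E_{\mathcal G}[\rho^2|A|_{\max}^2]$. In the seminorm $v\mapsto(\mathbb E_{\mathcal G}[\rho^2|Av|_\infty^2])^{1/2}$, the set $T_r$ contains an $\epsilon$-net of log-cardinality at most $C\ell^2\kappa^2/\epsilon^2$.*

*(ii) For $y_k\in\mathbb R^d$, the set $\mathcal S=\{(w^\top y_k)_k:w\in T_r\}$ satisfies $\log N(\mathcal S,\epsilon)\le C\ell\sum_k|y_k|_*^2/\epsilon^2$.*

*(iii) Suppose that $\mathcal S\subset\mathbb R^{\mathcal K}$ lies in the ball of radius $\kappa$ about the origin and $\log N(\mathcal S,\epsilon)\le C\ell^2\kappa^2/\epsilon^2$ for $\epsilon\le\kappa$. Then $\|\sup_{y\in\mathcal S}|\xi^\top y|\|_2\le C\ell^2\kappa$.*

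*Proof of Lemma 2.3.* (i) We use Maurey's argument. Write $v$ as the mean of a random vector that equals zero or a signed coordinate vector. Let $\bar v$ be the average of $m$ independent copies. For fixed $A$, Hoeffding's inequality gives $\mathbb E|A(\bar v-v)|_\infty^2\le C\ell|A|_{\max}^2/m$. So one of at most $(2d+1)^m$ averages is within $C\kappa\sqrt{\ell/m}$ of $v$.

For $\epsilon<2\kappa$, choose $m\asymp\ell\kappa^2/\epsilon^2$ so that this distance is at most $\epsilon/2$. Select a point of $T_r$ in each ball that meets $T_r$. For $\epsilon\ge2\kappa$, one point suffices.

(ii) By convex duality, $y_k=y_k'+\Sigma^{1/2}y_k''$ with $|y_k'|_\infty+r|y_k''|_2=|y_k|_*$. Therefore
$$\mathbb E\sup_{y\in\mathcal S}\xi^\top y\le\mathbb E\Big|\sum_k\xi_ky_k'\Big|_\infty+r\,\mathbb E\Big|\sum_k\xi_ky_k''\Big|_2\le C\Big(\ell\sum_k|y_k|_*^2\Big)^{1/2}.$$
Apply Sudakov's inequality, $\epsilon\sqrt{\log N(\mathcal S,\epsilon)}\le C\,\mathbb E\sup_{y\in\mathcal S}\xi^\top y$.

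(iii) Use Dudley's chaining bound down to scale $\kappa/\sqrt{|\mathcal K|}$, and the Cauchy–Schwarz inequality for the remainder. There are $O(\ell)$ dyadic scales, each contributing $C\ell\kappa$ to the expectation. By Gaussian concentration, the $L^2$ norm exceeds the expectation by at most $\kappa$. □

## 2.3 Uniform Deviation

Put $L=\ell^3\Lambda$. We first bound one component on a family of sets of dates.

**Lemma 2.4.** *Let $\mathcal W$ be a family of at most $2n^2$ subsets of $\{1,\dots,n\}$, each of size at most $m$. For $0\le i\le J$, the variable*
$$\rho=\max_{W\in\mathcal W}\sup_{v\in T_r}\Big(\sum_{t\in W}(v^\top a_t^i)^2\Big)^{1/2}$$
*satisfies $\|\rho\|_4\le C(r\sqrt m+L)$.*

*Proof of Lemma 2.4.* Apply Lemma 2.2 to the matrices $Q_W=\sum_{t\in W}a_t^ia_t^{i\top}$, with $S(Q)=\max_W\sup_{v\in T_r}|v^\top Q_Wv|$. Lemma 2.1 gives $\|S(Q)\|_2\le n\Lambda^2$.

The Gaussian process is indexed by the vectors $\Pi\phi^{W,v}$, where $\phi_t^{W,v}=\mathbb I\{t\in W\}(v^\top a_t^i)^2$. By (2.3), they lie in the ball of radius $\kappa$, where $\kappa^2=2^i\mathbb E_{\mathcal G}[\rho^2|A_i|_{\max}^2]$. Moreover, for $v,\tilde v\in T_r$,
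$$|\Pi\phi^{W,v}-\Pi\phi^{W,\tilde v}|_2^2\le4\cdot2^i\,\mathbb E_{\mathcal G}[\rho^2|A_i(v-\tilde v)|_\infty^2].$$
Lemma 2.3(i) and $\log|\mathcal W|\le C\ell$ verify the hypothesis of Lemma 2.3(iii), conditionally on $\mathcal G$. Also $\|\kappa\|_2\le\Lambda\|\rho\|_4$ for every $\tau$.

By the last claim of Lemma 2.1, $S(\mathbb EQ)\le mr^2$. Since $\rho^2=S(Q)$, we obtain
$$\|\rho\|_4^2\le mr^2+C\ell^3\Lambda\|\rho\|_4+C\Lambda^2 .$$
As $\|\rho\|_4$ is finite, the result follows. □

For a product of two components, the bound (2.3) alone would lose a factor $2^{(i-i')/2}$. The next lemma removes this loss.

**Lemma 2.5.** *Let $R=r\sqrt n$. For $0\le i'\le i\le J$,*
$$\Big\|\sup_{v,w\in T_r}\big|v^\top(A_i^\top A_{i'}-\mathbb EA_i^\top A_{i'})w\big|\Big\|_2\le C\ell^3L(R+L).$$

*Proof of Lemma 2.5.* Let $\phi_t^{v,w}=(v^\top a_t^i)(w^\top a_t^{i'})$, and define
$$\rho=\sup_{v\in T_r}|A_iv|_2,\qquad \rho'=\sup_{w\in T_r}|A_{i'}w|_2,\qquad \rho''=\max_k\sup_{w\in T_r}\Big(\sum_{t:\,k\in\mathcal K_t^i}(w^\top a_t^{i'})^2\Big)^{1/2}.$$
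Lemma 2.4 and the bound $\rho\le\sqrt n|A_i|_{\max}$ give
$$\|\rho\|_4+\|\rho'\|_4\le C(R+L),\qquad \|\rho''\|_4\le C(2^{i/2}r+L),\qquad \|\rho\|_4\le2^{-i/2}\sqrt n\,\Lambda. \tag{2.4}$$
Fix $\tau$ and condition on $\mathcal G$. We cover $\mathcal S=\{\Pi\phi^{v,w}:v,w\in T_r\}$ in three steps.

*Step 1: the first argument.* Let $\kappa_1^2=2^i\mathbb E_{\mathcal G}[\rho'^2|A_i|_{\max}^2]$. By (2.3), $\mathcal S$ lies in the ball of radius $\kappa_1$, and
$$\sup_{w\in T_r}|\Pi\phi^{v,w}-\Pi\phi^{\tilde v,w}|_2^2\le2^i\,\mathbb E_{\mathcal G}[\rho'^2|A_i(v-\tilde v)|_\infty^2].$$
By Lemma 2.3(i), at an error of $\epsilon$ we may replace $v$ by a point $\tilde v\in T_r$ from a net of log-cardinality at most $C\ell^2\kappa_1^2/\epsilon^2$.

Fix such a $\tilde v$. Write $\Pi=\Pi'+\Pi''$, where $\Pi'$ keeps the pairs $(t,k)$ with $k\in\mathcal K_t^{i'}$, and $\Pi''$ keeps those with $k\in\mathcal K_t^i\setminus\mathcal K_t^{i'}$.*Step 2: shared innovations.* The restricted form of (2.3) gives
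$$|\Pi'\phi^{\tilde v,w}-\Pi'\phi^{\tilde v,\tilde w}|_2^2\le2^{i'}\mathbb E_{\mathcal G}[\rho^2|A_{i'}(w-\tilde w)|_\infty^2].$$
Hence $\{\Pi'\phi^{\tilde v,w}:w\in T_r\}$ has log covering number at most $C\ell^2\kappa_2^2/\epsilon^2$, where $\kappa_2^2=2^{i'}\mathbb E_{\mathcal G}[\rho^2|A_{i'}|_{\max}^2]$.

*Step 3: the other innovations.* Let $\mathcal G_t$ be generated by $\mathcal G$ and the $g_k$ with $k\in\mathcal K_t^{i'}$. Put
$$\zeta_{tk}=\mathbb E[g_k\,\tilde v^\top a_t^i\mid\mathcal G_t]\quad\text{for }k\in\mathcal K_t^i\setminus\mathcal K_t^{i'},$$
and $\zeta_{tk}=0$ otherwise. These $g_k$ remain orthonormal given $\mathcal G_t$. Bessel's inequality therefore gives $\sum_k\zeta_{tk}^2\le\mathbb E[(\tilde v^\top a_t^i)^2\mid\mathcal G_t]$.

Since $a_t^{i'}$ is $\mathcal G_t$-measurable,
$$(\Pi''\phi^{\tilde v,w})_k=w^\top y_k,\qquad y_k=\mathbb E_{\mathcal G}\sum_t\zeta_{tk}a_t^{i'} .$$
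The Cauchy–Schwarz inequality over $t$ gives $|y_k|_*\le\mathbb E_{\mathcal G}[\rho''(\sum_t\zeta_{tk}^2)^{1/2}]$. Consequently,
$$\sum_k|y_k|_*^2\le\mathbb E_{\mathcal G}\rho''^2\sum_{t,k}\mathbb E_{\mathcal G}\zeta_{tk}^2\le\mathbb E_{\mathcal G}\rho''^2\cdot\mathbb E_{\mathcal G}\rho^2=:\kappa_3^2 .$$
By Lemma 2.3(ii), $\{\Pi''\phi^{\tilde v,w}:w\in T_r\}$ has log covering number at most $C\ell\kappa_3^2/\epsilon^2$.

Let $\kappa=\kappa_1+\kappa_2+\kappa_3$. The three steps give $\log N(\mathcal S,3\epsilon)\le C\ell^2\kappa^2/\epsilon^2$. By Lemmas 2.2 and 2.3(iii), the norm to be bounded is at most $C\ell^3\sup_\tau\|\kappa\|_2+C\Lambda^2$. Finally, (2.4) yields
$$\|\kappa_1\|_2+\|\kappa_2\|_2\le C\Lambda(R+L),\qquad \|\kappa_3\|_2\le\|\rho''\|_4\|\rho\|_4\le C\Lambda R+CL(R+L).\qquad\square$$

We can now prove the main result.

**Theorem 2.1.** *Under Assumption 2.1, the variable*
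$$\eta=\sup_{|v|_1\le1}\big|\,n^{-1/2}|Zv|_2-|v|_\Sigma\big|$$
*satisfies*
$$\|\eta\|_2\le C\sqrt q\,(nd)^{1/q}\,\ell^9\,\frac{\Theta_n}{\sqrt n}.$$
*If instead $\delta_{h,q}(z_{\cdot j})\le q^\nu\delta_h$ for all $h$, $j$ and $q\ge2$, then $\|\eta\|_2\le C2^\nu\ell^{10+\nu}\Theta_n/\sqrt n$.*

*Proof of Theorem 2.1.* Let $\tilde Z=\sum_iA_i$ and $\sigma(v)=(\mathbb E|\tilde Zv|_2^2)^{1/2}$. By Lemma 2.1,
$$\Big\|\sup_{|v|_1\le1}\big||Zv|_2-|\tilde Zv|_2\big|\Big\|_2\le\Lambda,\qquad \sup_{|v|_1\le1}\big|\sigma(v)-\sqrt n|v|_\Sigma\big|\le\Lambda .$$
Sum Lemma 2.5 over the $O(\ell^2)$ pairs $(i,i')$. With $M=C\ell^8\Lambda\ge2\Lambda$, this gives
$$\|\Delta(R)\|_2\le M(R+M),\qquad\text{where}\quad \Delta(R)=\sup_{v\in T_{R/\sqrt n}}\big||\tilde Zv|_2^2-\sigma(v)^2\big| .$$

We split the $\ell_1$ ball according to the size of $\sqrt n|v|_\Sigma$.

- If $\sqrt n|v|_\Sigma\le M$, then $\big||\tilde Zv|_2-\sigma(v)\big|\le\Delta(M)^{1/2}$. This has $L^2$ norm at most $\sqrt2M$.
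- If $R/2<\sqrt n|v|_\Sigma\le R$ with $R=2^jM$ and $j\ge1$, then $\sigma(v)\ge R/4$. The difference is then at most $4\Delta(R)/R$, which has $L^2$ norm at most $8M$.

Only $O(\ell)$ values of $j$ occur, because $|v|_\Sigma\le\Lambda$. Thus $\sqrt n\|\eta\|_2\le C\ell M$. For the last statement, take $q=2\ell$. □

Since $|v|_1\le\sqrt{|I|}\,|v|_2$ for vectors supported on $I$, we obtain the following.

**Corollary 2.1.** *Let $\hat\Sigma=Z^\top Z/n$. Simultaneously for all $I\subset\{1,\dots,d\}$,*
$$|\hat\Sigma_{II}-\Sigma_{II}|_2\le2\eta\sqrt{|I|\,|\Sigma_{II}|_2}+\eta^2|I|,\qquad |Z|_2\le\sqrt n\,\big(|\Sigma|_2^{1/2}+\eta\sqrt d\big).$$

**Remark 2.1.** The proof does not use the order of time. It applies unchanged to two-sided functions of i.i.d. innovations, and to such random fields on $\mathbb Z^k$ observed at any $n$ sites.

Stationarity enters through the requirement that all dates have the same covariance. An average covariance is not enough.

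**Proposition 2.1.** *Let $n$ be a power of 4 and $d=2\sqrt n$. There is a bounded, centered array $z_t=\Psi_t(\varepsilon_t,\varepsilon_{t-1},\dots)\in\mathbb R^d$ with the following properties.*

1. *Replacing $\varepsilon_{t-h}$ changes each $z_{tj}$ by at most $\delta_h$, where $\sum_h\delta_h\le10$.*
2. *$\mathbb E\hat\Sigma=I_d$, but $\hat\Sigma$ is always singular.*

*Proof of Proposition 2.1.* Put $m=\sqrt n$ and $b(t)=\lceil t/m\rceil$. Let $H$ be an $m\times m$ Hadamard matrix with rows $H_b^\top$. Let $\varepsilon_t$ consist of independent random signs $\sigma_t,\sigma_t'$ and $\zeta_t\in\{\pm1\}^m$. Define $\phi_b=m^{-1/2}\sum_{t:\,b(t)=b-1}\sigma_t'$, and let $z_t=(z_t',z_t'')$ with
$$z_t'=\sigma_tH_{b(t)},\qquad z_t''=m^{-1/2}\sigma_t\phi_{b(t)}\mathbf 1+(I_m-\mathbf 1\mathbf 1^\top/m)\zeta_t .$$
We may take $\delta_0=6$, $\delta_h=2/m$ for $1\le h<2m$, and $\delta_h=0$ otherwise. Since $H^\top H=mI_m$, $\mathbb E\phi_b=0$ and $\mathbb E\phi_b^2=1$, we have $\mathbb E\hat\Sigma=I_d$. However, for every $t$,
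$$m^{-1/2}\mathbf 1^\top z_t''=\sigma_t\phi_{b(t)}=(H^\top\phi/m)^\top z_t' .\qquad\square$$

# Chapter 3. Dynamic Factor Augmented Regression Model

We return to (1.1), with a fixed and known number $K$ of factors. In matrix form,
$$X=FB^\top+U,\qquad Y=X\beta^*+F\varphi^*+e,\qquad \varphi^*=\gamma^*-B^\top\beta^* .$$
Fix $c_0\ge1$ and $\nu\ge0$.

**Assumption 3.1 (Factor Loadings).** *$\lambda_{\min}(B^\top B)\ge d/c_0$ and $|B|_{\max}\le c_0$.*

**Assumption 3.2 (Second Moments).** *The variables $f_t,u_t,e_t$ are centered and mutually uncorrelated at each date, and $\mathrm{Cov}(f_t)=I_K$. The matrix $\Sigma=\mathrm{Cov}(u_t)$ satisfies $\lambda_{\min}(\Sigma)\ge1/c_0$ and $\max_j\sum_k|\Sigma_{jk}|\le c_0$.*

**Assumption 3.3 (Dependence).** *The process $(f_t,u_t,e_t)$ has the causal form of Section 2.1. There is a sequence $\delta$ with $|\delta|_2\le c_0$ such that, for all $h,j,k$ and $q\ge2$,*
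$$\|u_{tj}\|_q\le c_0q^\nu,\qquad \delta_{h,q}(u_{\cdot j})\le q^\nu\delta_h,\qquad \delta_{h,4}(f_{\cdot k})\le\delta_h,\qquad \delta_{h,4}(e)\le\delta_h .$$

**Remark 3.1.** The three processes need not be independent of one another. The factors and the noise need only four moments. The cross-sectional dependence of $u_t$ is restricted only through $\Sigma$.

Define
$$\lambda_n=\Theta_n\sqrt{\frac{(\log d)^{1+2\nu}}n},\qquad \omega_n=\frac{\ell^{10+\nu}\Theta_n}{\sqrt n}+\frac1{\sqrt d}.$$
We speak of *fast decay* if $\delta_h\le c_0(h+1)^{-1/2-\alpha}$ for a fixed $\alpha>1/2$, and $\log d=n^{o(1)}$. In that case we set $\lambda_n=\sqrt{\log d/n}$ instead.

Since $\mathrm{Cov}(f_t)=I_K$, we have $\Theta_n\ge1$. In both cases $\lambda_n\le\omega_n$. Constants may now depend on $c_0,\nu,K$ and $\alpha$, and all $O_{\mathbb P}$ bounds are uniform over the models.

## 3.1 Factor Estimation

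Let the columns of $\hat F/\sqrt n$ be the leading $K$ left singular vectors of $X$. Put $\hat P=\hat F\hat F^\top/n$ and $\hat U=(I_n-\hat P)X$. Let $P_F$ be the projection onto the column space of $F$. We write $U_j,\hat U_j$ for columns, and $b_j^\top$ for the rows of $B$.

**Lemma 3.1.** *Under Assumptions 3.2–3.3, let $w_t,w_t'$ be scalar causal series with $L^4$ norms at most $C$ and $\delta_{h,4}\le C\delta_h$. For large $n$,*
$$\mathbb E\Big|\frac1n\sum_t(u_tw_t-\mathbb Eu_tw_t)\Big|_\infty+\mathbb E\Big|\frac1n\sum_t(w_tw_t'-\mathbb Ew_tw_t')\Big|\le C\lambda_n .$$

*Proof of Lemma 3.1.* Let $p=\max(12,\log d)$ and $y_t=u_tw_t-\mathbb Eu_tw_t$. Since $d^{1/p}\le e$,
$$\big\||u_t|_p\big\|_{12}\le Cp^\nu,\qquad \big\||u_h-u_h^*|_p\big\|_4\le Cp^\nu\delta_h .$$
Hölder's inequality gives $\||y_h-y_h^*|_p\|_2\le Cp^\nu\delta_h$.

Reveal the innovations in time order, and set $\delta_h=0$ for $h<0$. By (2.1),
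$$\Big\|\Big|\sum_ty_t\Big|_p\Big\|_2\le Cp^{1/2+\nu}\Big\{\sum_k\Big(\sum_{t=1}^n\delta_{t-k}\Big)^2\Big\}^{1/2}\le Cp^{1/2+\nu}\sqrt n\,\Theta_n .$$
The last step is Young's convolution inequality, applied to $\delta'$ and $\delta''$ separately. The same argument with $p=2$ bounds the scalar average by $C\Theta_n/\sqrt n$.

Now assume fast decay. Let $m=\lceil n^{1/8}\rceil$ and $y_{t,h}=\mathbb E(y_t\mid\varepsilon_{t-h+1},\dots,\varepsilon_t)$. For fixed $h$, the vectors $y_{t,h+1}-y_{t,h}$ are martingale differences in reverse time. Hence
$$\mathbb E\Big|\sum_t(y_t-y_{t,m})\Big|_\infty\le Cp^{1/2+\nu}\sqrt n\sum_{h\ge m}\delta_h=o(\sqrt n).$$

Split $\sum_ty_{t,m}$ into sums $V_b$ over consecutive blocks of length $m$. The odd blocks are independent, and so are the even blocks. The same martingale decomposition gives $\mathbb EV_{bj}^2\le Cm$. Since $\||y_t|_\infty\|_3\le Cp^\nu$, we also have $\|\max_b|V_b|_\infty\|_2\le Cmn^{1/3}p^\nu$.

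For independent centered vectors, Chernozhukov et al. [2015, Lemma 8] states that
$$\mathbb E\Big|\sum_bV_b\Big|_\infty\le C\Big(\log d\cdot\max_j\sum_b\mathbb EV_{bj}^2\Big)^{1/2}+C\log d\,\Big\|\max_b|V_b|_\infty\Big\|_2 .$$
For each parity, this is at most $C\sqrt{n\log d}+n^{11/24+o(1)}$. □

**Theorem 3.1.** *Under Assumptions 3.1–3.3, if $\omega_n\to0$, then*
$$|U|_2=O_{\mathbb P}(\sqrt{nd}\,\omega_n),\qquad |\hat P-P_F|_2=O_{\mathbb P}(\omega_n),\qquad \max_jn^{-1/2}|\hat U_j-U_j|_2=O_{\mathbb P}(\omega_n).$$

In the next three proofs, $X,F,U,\hat U,Y$ and $e$ are divided by $\sqrt n$.

*Proof of Theorem 3.1.* Theorem 2.1 and Corollary 2.1 give $|U|_2=O_{\mathbb P}(\sqrt d\,\omega_n)$ and $\max_j|U_j|_2=O_{\mathbb P}(1)$.

Let $D=B(B^\top B)^{-1}$. Then $|D|_{\max}\le C/d$ and $F=XD-UD$, and $|UD|_2=O_{\mathbb P}(\omega_n)$. Apply Lemma 3.1 to $e_t$ and to the coordinates of $f_t$ and $D^\top u_t$. This gives $F^\top F=I_K+o_{\mathbb P}(1)$, $|e|_2=O_{\mathbb P}(1)$, and
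$$|F^\top e|_2+|U^\top F|_{\max}+|U^\top e|_\infty=O_{\mathbb P}(\lambda_n),\qquad |U^\top UD|_{\max}=O_{\mathbb P}(\lambda_n+1/d). \tag{3.1}$$
The last bound uses $|\Sigma D|_{\max}\le C/d$.

Write $\hat U=XQ$, where $Q$ projects onto the orthogonal complement of the leading $K$ right singular vectors. Since $FB^\top$ has rank at most $K$, we have $|\hat U|_2\le|U|_2$. Hence $|FB^\top Q|_2=|\hat U-UQ|_2\le2|U|_2$.

It follows that $|QB|_2=O_{\mathbb P}(\sqrt d\,\omega_n)$ and $|QD|_2=O_{\mathbb P}(\omega_n/\sqrt d)$. Since $\hat U=\hat UQ$,
$$|\hat UD|_2=O_{\mathbb P}(\omega_n^2),\qquad (I_n-\hat P)F=\hat UD-(I_n-\hat P)UD. \tag{3.2}$$
Thus $|(I_n-\hat P)F|_2=O_{\mathbb P}(\omega_n)$. For projections of equal rank, $|\hat P-P_F|_2=|(I_n-\hat P)P_F|_2$. This proves the second claim. Together with (3.1), it gives
$$\max_j|\hat PU_j|_2+|\hat Pe|_2=O_{\mathbb P}(\omega_n). \tag{3.3}$$
The third claim follows from $\hat U_j-U_j=(I_n-\hat P)Fb_j-\hat PU_j$. □

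## 3.2 Estimation of Regression Parameters

With $\tilde Y=(I_n-\hat P)Y$, the estimator is
$$\hat\beta_\lambda\in\arg\min_\beta\Big\{\frac1{2n}|\tilde Y-\hat U\beta|_2^2+\lambda|\beta|_1\Big\}.$$

### 3.2.1 Estimation Error

**Lemma 3.2.** *Under the conditions of Theorem 3.1,*
$$n^{-1}|\hat U^\top(\tilde Y-\hat U\beta^*)|_\infty=O_{\mathbb P}\{(1+|\varphi^*|_2)(\lambda_n+\omega_n^2)\}.$$

*Proof of Lemma 3.2.* The vector equals $\hat U^\top F\varphi^*+\hat U^\top e$. Since $\hat U^\top X=\hat U^\top\hat U$,
$$\hat U^\top F=\hat U^\top\hat UD-(\hat U-U)^\top UD-U^\top UD .$$
By (3.2) and the formula for $\hat U_j-U_j$,
$$\hat U_j^\top e=U_j^\top e-(\hat PU_j)^\top\hat Pe+b_j^\top\{(\hat UD)^\top e-D^\top U^\top e+(UD)^\top\hat Pe\}.$$
By Theorem 3.1 and (3.1)–(3.3), every term is $O_{\mathbb P}(\lambda_n+\omega_n^2)$, uniformly over its entries. □

**Theorem 3.2.** *Suppose that Assumptions 3.1–3.3 hold and $s\omega_n^2\to0$. For every $\epsilon>0$ there is $C_\epsilon$ such that the following holds. If*
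$$\lambda\ge C_\epsilon(1+|\varphi^*|_2)(\lambda_n+\omega_n^2),$$
*then for large $n$, with probability at least $1-\epsilon$,*
$$|\hat\beta_\lambda-\beta^*|_2\le12c_0\sqrt s\,\lambda,\qquad |\hat\beta_\lambda-\beta^*|_1\le48c_0s\lambda .$$

*Proof of Theorem 3.2.* Let $v=\hat\beta_\lambda-\beta^*$, and let $I$ be the support of $\beta^*$. With probability at least $1-\epsilon/2$, the quantity in Lemma 3.2 is at most $\lambda/2$. On this event, comparing the objective at $\hat\beta_\lambda$ and at $\beta^*$ gives
$$|\hat Uv|_2^2\le3\lambda|v_I|_1-\lambda|v_{I^c}|_1 .$$
In particular, $|v|_1\le4\sqrt s|v|_2$. By Theorems 2.1 and 3.1,
$$|\hat Uv|_2\ge|v|_\Sigma-O_{\mathbb P}(\omega_n)|v|_1 .$$
Outside an event of vanishing probability, the right side is at least $|v|_2/(2\sqrt{c_0})$. Therefore $|v|_2^2\le12c_0\lambda\sqrt s|v|_2$. □

### 3.2.2 Lower Bound

The covariates can be correlated with the noise throughout the sample even though their population correlation is zero. No estimator can remove the resulting error.

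**Theorem 3.3.** *Let $c_0\ge4K$, $\delta_0\ge12$ and $|\delta|_2\le c_0$. Put*
$$\underline\delta=\min_{h\le2n}\delta_h,\qquad r_n=\underline\delta\sqrt{sn}\,\{\log(d/s)\}^{1/2+\nu}.$$
*There are $c,C>0$, depending only on $\nu$ and $K$, such that if $C\le\log(d/s)\le cn$ and $r_n\le1$, then*
$$\inf_{\hat\beta}\sup\mathbb P\big(|\hat\beta-\beta^*|_2\ge c\,r_n\big)\ge1/16 .$$
*The supremum is over models satisfying Assumptions 3.1–3.3 with this $\delta$, an $s$-sparse $\beta^*$, and $\varphi^*=0$.*

*Proof of Theorem 3.3. Step 1: construction.* Let $\varepsilon_t$ consist of independent random signs $Y_t$, $f_t\in\{\pm1\}^K$ and $\zeta_t,\sigma_t\in\{\pm1\}^d$. Put
$$\tau=c_1\sqrt{\log(d/s)},\qquad a=c_2r_n/\sqrt s .$$
The small constant $c_1$ is fixed in Step 3, and $c_2\le1$ is then fixed in Step 2. Let $\psi(x)=\mathrm{sgn}(x)\min\{1,(|x|/\tau-1)_+\}$, and define
$$G_{tj}=\frac1{\sqrt{2n}}\sum_{h=1}^{2n}\sigma_{t-h,j},\qquad \theta_{tj}=a\psi(G_{tj}),\qquad u_t=\zeta_t+(\mu+\theta_t)Y_t .$$
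Here $\mu$ has $s$ entries equal to $a$ among its first $\lfloor d/2\rfloor$ coordinates, and is zero elsewhere. Note that $|\mu|_2^2=sa^2\le1$.

The coordinates of $\theta_t$ are independent and symmetric. Therefore
$$\Sigma=(1+\mathbb E\theta_{t1}^2)I_d+\mu\mu^\top,\qquad \mathbb Eu_tY_t=\mu .$$
Set $\beta^*=\Sigma^{-1}\mu=\kappa\mu$, where $\kappa=(1+\mathbb E\theta_{t1}^2+sa^2)^{-1}\in[1/3,1]$. Set $\gamma^*=0$ and $e_t=Y_t-u_t^\top\beta^*$.

Let the first $\lfloor d/2\rfloor$ rows of $B$ vanish, and let the others cycle through the coordinate vectors of $\mathbb R^K$. Then $\varphi^*=0$, and Assumptions 3.1 and 3.2 hold.

*Step 2: dependence.* We have $|u_{tj}|\le3$, and (2.1) gives $\|e_t\|_4\le2+2\sqrt3<6$. This verifies the moment condition and the conditions at lag zero. There is no dependence at lags above $2n$.

For $1\le h\le2n$, replacing $\varepsilon_{t-h}$ changes $\theta_{tj}$ by at most $2a/(\tau\sqrt{2n})$. It causes no change unless the old or new value of $|G_{tj}|$ exceeds $\tau$. By Hoeffding's inequality, this event has probability at most $4e^{-\tau^2/2}$. Using $e^{-x}\le Cx^{-\nu}$, we obtain
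$$\delta_{h,q}(u_{\cdot j})\le\frac{Ca}{\tau\sqrt n}e^{-\tau^2/(2q)}\le\frac{Caq^\nu}{\tau^{1+2\nu}\sqrt n}=Cc_2c_1^{-1-2\nu}q^\nu\underline\delta .$$
The change in $e_t$ is $-Y_t$ times a sum of independent centered terms with weights $\beta_j^*$. Hence $\delta_{h,4}(e)\le\sqrt3\,|\beta^*|_2\,\delta_{h,4}(u_{\cdot1})$. Assumption 3.3 follows for small $c_2$.

*Step 3: constant paths.* Fix $j$, and put $S=\sum_{k=-n}^0\sigma_{kj}$. For $1\le t\le n$, the difference $\sqrt{2n}\,G_{tj}-S$ is the sum of partial sums of two random walks. These walks have fewer than $n$ steps and are independent of $S$.

By Kolmogorov's inequality, the difference is at most $\tau\sqrt{2n}/2$ in absolute value for all $t$, with probability at least $1-16/\tau^2$. Also, $\mathbb P(|S|>\tau\sqrt{2n}/2)\le4/\tau^2$. The standard binomial lower bound gives $\mathbb P(S\ge3\tau\sqrt{2n})\ge e^{-C\tau^2}$ for $1\le\tau\le c\sqrt n$.

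Choose $c_1$ small, and then require $\log(d/s)$ to be large enough that $\tau\ge7$. We obtain
$$\mathbb P(\theta_{1j}=\dots=\theta_{nj}=0)\ge\tfrac12,\qquad \mathbb P(\theta_{1j}=\dots=\theta_{nj}=a)\ge\tfrac12e^{-C\tau^2}\ge\frac{4s}d. \tag{3.4}$$

*Step 4: testing.* Form $s$ disjoint groups of $\lfloor d/(2s)\rfloor$ coordinates in the first half. Place one nonzero entry of $\mu$ uniformly in each group, independently. The data are a function of the paths $(\mu_j+\theta_{tj})_{1\le t\le n}$ and of variables independent of $(\mu,\theta)$. We may therefore suppose that these paths are observed.

Consider one group. By (3.4), with probability at least $1/4$, the selected coordinate and at least one other coordinate both have the constant path $a$. Coordinates with identical paths have equal posterior probability. Any guess of the selected coordinate is thus wrong with probability at least $1/8$.

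Given an estimator, guess its largest coordinate in each group. A wrong guess contributes at least $\kappa^2a^2/2$ to the squared error. The number of wrong guesses is at most $s$ and has mean at least $s/8$. It is therefore at least $s/16$ with probability at least $1/16$. On that event, $|\hat\beta-\beta^*|_2^2\ge sa^2/288$. □

We call a sequence the *minimax rate* if two conditions hold. Some estimator has an error of that order in probability, uniformly over the class. Every estimator has an error of at least that order in some model, with probability bounded away from zero.

**Corollary 3.1.** *Fix $\epsilon>0$ and a sufficiently large $c_0$. Suppose that $d\ge\sqrt n$, $\log d=n^{o(1)}$ and $1\le s\le d^{1-\epsilon}$. Consider the models satisfying Assumptions 3.1–3.3 with $|\varphi^*|_2\le1$.*

*(i) Over all $\delta$ with $|\delta|_1\le c_0$, and for $s\le n^{1-\epsilon}$, the minimax rate is $\sqrt{s(\log d)^{1+2\nu}/n}$.*

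*(ii) For $\delta_h=12(h+1)^{-1/2-\alpha}$ with $0<\alpha<1/2$, and $s\le n^{2\alpha-\epsilon}$, it is $\sqrt{s(\log d)^{1+2\nu}}\,n^{-\alpha}$.*

*(iii) For the same $\delta$ with $\alpha>1/2$, and $s\le n^{1-\epsilon}$, the rate $\sqrt{s\log d/n}$ is attained. It is minimax if $\nu\ge1/2$.*

*In each case $\hat\beta_\lambda$ attains the rate at any prescribed confidence level.*

*Proof of Corollary 3.1.* In all three cases, $s\omega_n^2\to0$. The term $\lambda_n+\omega_n^2$ is at most a constant times the stated rate divided by $\sqrt s$. Theorem 3.2 gives the upper bounds.

The lower bound in (ii) is Theorem 3.3. For (i), apply that theorem with $\delta_0=12$, $\delta_h=1/n$ for $1\le h\le2n$, and $\delta_h=0$ otherwise.

For (iii), use the loadings of Step 1 above, with $\gamma^*=0$ and $\beta^*$ supported on the first half. When $\nu\ge1/2$, the class then contains sparse regression with i.i.d. standard Gaussian design and noise. The minimax error of that problem is at least of order $\sqrt{s\log(d/s)/n}$ [Raskutti et al., 2011]. □

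# Chapter 4. Conclusion and Discussion

Up to logarithms, summable coordinatewise dependence gives a stationary panel the same spectral norm and restricted isometry bounds as an independent sample. This allows every part of the factor augmented regression model to be dynamic while the sparsity stays nearly linear in $n$.

The results also explain the exponent $1+2\nu$. It can be removed when the dependence coefficients decay polynomially faster than $1/h$, and in particular under geometric decay. It is unavoidable under summability alone and under long memory. Robust methods cannot remove it in these cases, since the lower bound uses bounded covariates and a binary response.

Three limitations remain. The powers of $\ell$ in Theorem 2.1 are not optimized, although they do not enter the minimax rates. The tuning parameter depends on the dependence class. Finally, we require a common bound $\delta_h$ for all series. We do not know whether $\sum_h\max_j\delta_{h,q}(z_{\cdot j})$ can be replaced by $\max_j\sum_h\delta_{h,q}(z_{\cdot j})$.
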